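# The Cost Of Certifying Primal Stationarity In Stochastic Minimax Problems With An Unknown Concavity Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stopping rules for $\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} g(x)+f(x,y)-h(y)$, where $g,h$ are closed convex, $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and only stochastic gradients of $f$ are available. The backtracking method SGDA-B of Aybat, Xu, Zhang and Gürbüzbalaban certifies a small gradient map of $f$ without knowing $L$ or $\mu$. We determine the cost of certifying a small gradient of the *primal function* instead.

If $L$ is unknown, this is impossible. Suppose $L$ and the variance bounds $\sigma_x^2,\sigma_y^2$ are known but $\mu$ is not, and let $\kappa=L/\mu\ge4$ and $n_y\ge2$. Then every randomized method that errs with probability at most $p\le1/3$ needs
$$\Omega\big(n_y\min\{n_x,n_y\}\,\kappa^2\sigma_y^2\epsilon^{-2}\log(1/p)\big)$$
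oracle calls to stop on a quadratic problem, even when started at the solution. For the Moreau envelope the bound is $\Omega(n_y\kappa\sigma_y^2\epsilon^{-2}\log(1/p))$. If the dual noise is known to be isotropic Gaussian, both bounds hold with one factor of $n_y$ removed. For $\sigma_x\le\sigma_y$, we give a backtracking test that matches all four bounds up to a constant factor and an additive term logarithmic in $1/\epsilon$.

## 1 Introduction

Let $\mathcal X=\mathbb R^{n_x}$ and $\mathcal Y=\mathbb R^{n_y}$. We consider weakly convex-strongly concave (WCSC) problems
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ g(x)+f(x,y)-h(y),\tag{1}$$
where $f$ is $L$-smooth and $\mu$-strongly concave in $y$, and $g,h$ are closed convex. In applications such as distributionally robust learning, the quantity of interest is the primal function $F=g+\Phi$, with $\Phi(x)\triangleq\max_y f(x,y)-h(y)$. The modulus $\mu$ is often unknown.

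Aybat et al. (2024) proposed SGDA-B for this situation. It halts almost surely, needs neither $L$ nor $\mu$, and has an oracle complexity that depends on the dimensions at most logarithmically. Its output has, with high probability, a small gradient map of the coupling function $f$. The authors choose this criterion because they regard criteria based on $F$ as impractical to check, and they point to results that convert one guarantee into the other. Those conversions involve $\kappa=L/\mu$, so a method that does not know $\kappa$ cannot use them to reach a prescribed primal accuracy.

***Our goals:*** We ask whether the guarantee of SGDA-B can be strengthened, by any algorithm, to one about $F$, and at what cost.

***Challenges:*** A method chooses its own output, possibly at random. A lower bound therefore needs a random perturbation of $f$ that spoils *any* given output, yet barely changes $\nabla f$ at any given query. We obtain one by raising the conjugate of the dual objective on a random union of balls. In high dimension a typical covered point is close to the boundary of its ball and far from the center. The first distance controls the change in $\nabla f$, and the second controls the change in $\nabla\Phi$.

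For the upper bound, a test must remain valid when the guess for $\mu$ is wrong, and it cannot afford to measure curvature in every direction. Only the direction toward the true maximizer matters. We excite this direction with a random force and amplify the response by positive feedback.

***Our contributions:*** All results concern methods that stop by themselves and have a prescribed error probability $p$.

1. With $L$ known and $\mu$ unknown, we prove the lower bounds in Table 1 for all randomized methods (Theorem 3). They hold with $g=h=0$ and exact primal gradients.
2. With $L$ unknown and a noisy dual oracle, no finite number of calls certifies a small primal gradient, even if $\mu$ is known (Theorem 4).
3. For general $g,h$, we give a test that attains the bounds in Table 1 (Theorem 8). Backtracking with it removes the need to know $\mu$, at the price of an additional $\log\log\kappa$ in the confidence factor (Corollary 9).

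| Criterion | Bounded dual variance | Isotropic Gaussian dual noise |
|---|---|---|
| (M1) primal gradient | $\Theta(n_y\min\{n_x,n_y\}\,\kappa^2)$ | $\Theta(\min\{n_x,n_y\}\,\kappa^2)$ |
| (M3) Moreau envelope | $\Theta(n_y\kappa)$ | $\Theta(\kappa)$ |
| (M2) gradient map of $f$, used by SGDA-B | $\mathcal O(1)$ | $\mathcal O(1)$ |

*Table 1: Cost of a test that is valid for every modulus and accepts $\epsilon/2$-stationary points when the modulus is at least $L/\kappa$. The unit is $\sigma_y^2\epsilon^{-2}\log(1/p)$. Here $L$ is known, $\kappa\ge4$, $n_y\ge2$, $p\le1/3$, $\sigma_x\le\sigma_y$, and $\epsilon$ is small. The last row is a mini-batch estimate with a majority vote.*

***Outline:*** Section 2 reviews earlier work. Section 3 gives the model and the test. Section 4 proves the lower bounds, and Section 5 analyzes the test.

***Notations.*** We write $\underline n\triangleq\min\{n_x,n_y\}$ and $t_+\triangleq\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean, $\phi^*$ is the convex conjugate of $\phi$, and $y_*(x)$ is the maximizer defining $\Phi(x)$. Numerical constants are not optimized.

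## 2 Related work

We keep the labels of Aybat et al. (2024) for the three notions of $\epsilon$-stationarity.

- **(M1)** $\|\mathcal G(x;\nabla\Phi(x))\|\le\epsilon$, where $\mathcal G(x;s)\triangleq[x-\mathbf{prox}_{\alpha g}(x-\alpha s)]/\alpha$ for a fixed $\alpha>0$. For $g=0$ this reads $\|\nabla\Phi(x)\|\le\epsilon$.
- **(M2)** The joint proximal gradient map of $f$ at $(x,y)$ has norm at most $\epsilon$. For $g=h=0$ this reads $\|\nabla f(x,y)\|\le\epsilon$.
- **(M3)** $\|\nabla F_\lambda(x)\|\le\epsilon$, where $F_\lambda$ is the Moreau envelope of $F$. Our test uses $\lambda=1/(2L)$, and our lower bound covers every $\lambda\in(0,1/L)$.

Conversions between these notions appear in Lin et al. (2020) and Yang et al. (2022b).

**Existing work with known parameters.** Li et al. (2021) proved a stochastic lower bound of order $\kappa^{1/3}\epsilon^{-4}$ for (M1). Zhou (2026), Zhang et al. (2026) and Wu et al. (2026) raised it to the optimal order $\kappa\epsilon^{-4}$.

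The closest result to ours is that of Wu et al. (2026). For $g=h=0$, they show that the dimension-free complexity of (M1) contains a separate term $\kappa^2\sigma^2\epsilon^{-2}$, which is paid once to resolve the final primal gradient. They prove its necessity by applying the chain rule for relative entropy to two instances. We use the same testing principle on a new family. Our result shows that, under bounded variance, this term is multiplied by $n_y\underline n$ for a method that must stop without knowing $\mu$.

**Existing work with unknown parameters.** NeAda (Yang et al., 2022a) and TiAda (Li et al., 2022) have convergence guarantees without knowledge of $L$ or $\mu$. Carmon and Hinder (2024), Attia and Koren (2024) and Khaled and Jin (2024) study the limits of tuning-free stochastic minimization. These works concern the error after a given budget, whereas we require a valid decision to stop.

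That distinction is classical for confidence sets (Low, 1997). Cai et al. (2024) construct adaptive confidence intervals for the minimizer of a univariate convex function, and Lan et al. (2012) validate stochastic convex programs using the size of the domain. We know of no earlier bound on the dimension dependence of stopping with an unknown modulus.

**Borrowed tools.** Covering by random balls goes back to Rogers (1957). Hiding a gradient in a rare oracle answer is the device of Arjevani et al. (2023). Random probes were used to estimate condition numbers by Dixon (1983), and our amplification resembles the saddle-escape argument of Jin et al. (2017). Our basic step is the stochastic extragradient step of Juditsky et al. (2011).

## 3 Assumptions and Algorithmic Framework

**Assumption 1.** The functions $g,h$ are proper, closed and convex, with computable proximal maps. On $\mathcal X\times\operatorname{dom}h$, the gradient $\nabla f$ is $L$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave for some $\mu\in(0,L]$.

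We use the standard consequences that $y_*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y_*(x))$, and $F$ is $L$-weakly convex.

**Assumption 2.** A call at $(x,y)\in\mathcal X\times\operatorname{dom}h$ returns $\nabla f(x,y)+(\xi_x,\xi_y)$, using fresh randomness. The error has mean zero, $\mathbf E\|\xi_x\|^2\le\sigma_x^2$, and $\mathbf E\langle\xi_y,e\rangle^2\le\varsigma^2\|e\|^2$ for all $e\in\mathcal Y$.

The columns of Table 1 correspond to two special cases.

- **(BV)** Only $\mathbf E\|\xi_y\|^2\le\sigma_y^2$ is known. Then $\varsigma^2=\sigma_y^2$.
- **(G)** It is known that $\xi_y\sim N(0,\sigma_y^2I/n_y)$. Then $\varsigma^2=\sigma_y^2/n_y$.

**Definition 1.** A *method* chooses queries as measurable functions of a random seed and past answers. It either stops and outputs a point $x$, or runs forever. It is *$p$-sound* on a class of instances if, on each of them, the probability of stopping with an output that is not $\epsilon$-stationary is at most $p$.

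Except in Theorem 4, a method may use every problem parameter other than $\mu$.

We now describe the test. Its input is a candidate $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$, a guess $\tilde\mu\in(0,L]$ for $\mu$, and a guess $\delta$ for an upper bound on $\|y-y_*(x)\|^2$. Put $\tilde\kappa\triangleq L/\tilde\mu$ and $B\triangleq4\cdot10^4$. The test works with a variable $z$, an operator $\mathcal M$, a regularizer $r$ and a radius $\rho$:

$$\begin{aligned}
\text{(M1):}\quad&z=y',&&\mathcal M(z)=-\nabla_yf(x,y'),&&r=h,&&\rho=\frac{\epsilon}{3B^2L\sqrt{\underline n}};\\
\text{(M3):}\quad&z=(x',y'),&&\mathcal M(z)=\big(\nabla_xf(z)+2L(x'-x),\,-\nabla_yf(z)\big),&&r=g+h,&&\rho=\frac{\epsilon}{12B\sqrt{L\tilde\mu}}.
\end{aligned}$$

In both cases $\mathcal M$ is $3L$-Lipschitz. In the second case we identify $v\in\mathcal Y$ with $(0,v)$. Set
$$V=\sigma_x^2+n_y\varsigma^2,\quad\eta=\frac1{6L},\quad\beta=\frac{\tilde\mu}4,\quad q=1+\eta\beta,\quad M_k=1+\Big\lfloor\frac{\eta V}{\beta\rho^2}\,q^{-k/2}\Big\rfloor.$$
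Let $K$ and $K_0$ be the least nonnegative integers with $q^K\ge4B^2n_y$ and $q^{K_0}\rho^2\ge2\delta+\tilde\kappa^2\epsilon^2/L^2$. The weights
$$\omega_k\triangleq\frac{\eta\beta\, q^{-k-1}}{1-q^{-K}},\qquad 0\le k<K,$$
are decreasing and sum to one.

Given a force $v$ and a batch size $M$, $\mathrm{Step}(z,v,M)$ returns
$$\bar z=\mathbf{prox}_{\eta r}\big(z-\eta(\mathcal M(z)+\xi-v)\big),\qquad z^+=\mathbf{prox}_{\eta r}\big(z-\eta(\mathcal M(\bar z)+\bar\xi-v)\big),$$
where $\xi$ and $\bar\xi$ are the errors of two fresh averages of $M$ oracle calls.

**Algorithm 1 (one trial).**

1. Start from $y$ for (M1), or from $(x,y)$ for (M3). Take $K_0$ steps with zero force and batch sizes $M_{K_0-1},\dots,M_0$. Call the result $z^0$, and its dual part $y^0$.
2. Draw $v_y\sim N(0,(100\beta\rho)^2I/n_y)$. For (M1), also draw an independent $v_x\sim N(0,(100\beta\rho/L)^2I/n_x)$, and replace $x$ by $x+v_x$ in $\mathcal M$.
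3. For $k=0,\dots,K-1$, let $(\bar z^k,z^{k+1})\gets\mathrm{Step}\big(z^k,\ v_y+\beta(z^k-z^0),\ M_k\big)$.
4. Let $S\gets\sum_k\omega_k\|\bar z^k-z^0\|^2+q^{-K}\|z^K-z^0\|^2$.
5. For (M1), let $\hat s$ be the average of $1+\lfloor6400\sigma_x^2/\epsilon^2\rfloor$ samples of $\nabla_xf(x,y^0)$, and let $\hat G\gets\mathcal G(x;\hat s)$. For (M3), let $\bar x$ be the primal part of $\sum_k\omega_k\bar z^k$, and let $\hat G\gets2L(x-\bar x)$.
6. The trial *passes* if $S\le B^2\rho^2$ and $\|\hat G\|\le3\epsilon/4$.

The *test* runs $\lceil26\log(1/p)\rceil$ independent trials. It accepts $x$ if at least four fifths of them pass.

## 4 Lower Bounds in the WCSC Setting

### 4.1 A random perturbation of the dual quadratic

Fix integers $1\le d\le m$, and put
$$n=d+m,\qquad R=\sqrt{m/d},\qquad\tau=\frac1{1000d},\qquad\theta=\frac1{1000n}.$$
Write vectors in $\mathbb R^n$ as $s=(s_1,s_2)\in\mathbb R^d\times\mathbb R^m$. For a finite nonempty set of centers $\mathcal C\subset\mathbb R^d$ and a unit vector $u\in\mathbb R^m$, define
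$$H(s)=\tfrac14\big(1+R^2-\operatorname{dist}(s_1,\mathcal C)^2-\|s_2-Ru\|^2\big)_+,\qquad\phi(s)=\tfrac12\|s\|^2+H(s),$$
$$\psi=(1-\theta)\phi^*+\tfrac\theta2\|\cdot\|^2,\qquad Q(\zeta)=\psi^*(\zeta,0)\quad\text{for }\zeta\in\mathbb R^d.$$
After scaling, $\psi$ will replace the dual quadratic and $Q$ will be the primal function.

**Lemma 1.** *The following statements hold.*

*(i) The function $\psi$ is $\theta$-strongly convex and $2$-smooth. The function $Q$ is differentiable and $\frac12$-strongly convex, and $0\le Q(\zeta)-\frac12\|\zeta\|^2\le\frac14$.*

*(ii) If $y\in\mathbb R^n$ and $y_2$ is a multiple of the unit vector $e$, then*
$$\|\nabla\psi(y)-y\|\le\frac{(1-\operatorname{dist}(y_1,\mathcal C))_+}{R}+R\langle u,e\rangle^2.$$

*(iii) Suppose $a\in\mathcal C$ satisfies $\|\zeta-a\|\le1-\tau$, and all other centers are at distance at least $\|\zeta-a\|+\tau$ from $\zeta$. Then*
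$$\nabla Q(\zeta)=\frac{\zeta+(1-\theta)a}{2-\theta}.$$

*Proof.* (i) For $a\in\mathcal C$ let $c_a=(a,Ru)$. The function $\phi$ is the maximum of $\frac12\|s\|^2$ and the quadratics
$$\phi_a(s)=\tfrac12\|s\|^2+\tfrac14\big(1+R^2-\|s-c_a\|^2\big).$$
Each is $\frac12$-strongly convex, so $\phi^*$ is $2$-smooth. The regularity of $\psi$ follows, and that of $Q$ follows by conjugacy.

Since $\phi\ge\frac12\|\cdot\|^2$, we have $\phi^*\le\psi\le\frac12\|\cdot\|^2$. Hence $\frac12\|\cdot\|^2\le\psi^*\le\phi$. It remains to note that $H(\zeta,0)\le\frac14$.

(ii) The point $\nabla\phi^*(y)$ minimizes $\frac12\|s-y\|^2+H(s)$, and $H\ge0$. Therefore
$$\|\nabla\psi(y)-y\|\le\|\nabla\phi^*(y)-y\|\le\operatorname{dist}(y,\{H=0\}).$$
Let $t=\operatorname{dist}(y_1,\mathcal C)$. Because $1-t^2\le2(1-t)_+$, we have $H(y_1,s_2)=0$ whenever $\|s_2-Ru\|\ge R+(1-t)_+/R$. On the other hand,
$$\|y_2-Ru\|\ge R\sqrt{1-\langle u,e\rangle^2}\ge R-R\langle u,e\rangle^2.$$
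Moving $y_2$ radially away from $Ru$ thus reaches $\{H=0\}$ within the stated distance.

(iii) Put $s=c_a+((\zeta,0)-c_a)/(1-\theta/2)$. Since $\theta(1+R^2)=\tau$,
$$\|s-c_a\|^2\le\frac{1-\tau+R^2}{1-\theta}=1+R^2.$$
Also $\|s_1-\zeta\|\le\theta\le\tau/2$, so $a$ is a nearest center to $s_1$. These two facts give $\phi(s)=\phi_a(s)$.

Consequently $y\triangleq\nabla\phi_a(s)=(s+c_a)/2$ belongs to $\partial\phi(s)$, which means $\nabla\phi^*(y)=s$. Then $\nabla\psi(y)=(1-\theta)s+\theta y=(\zeta,0)$. It follows that $\nabla Q(\zeta)=y_1=a+(\zeta-a)/(2-\theta)$. ∎

We now draw $u$ uniformly from the unit sphere. Independently, we draw $\mathcal C$ in one of two ways.

- **Many centers:** $4\cdot2^d$ independent uniform points in the ball of radius $2$ about the origin.
- **One center:** $d=1$ and $\mathcal C=\{a\}$, with $a$ uniform on $[-\frac14,\frac14]$.

**Lemma 2.** *In both cases, $\mathbf E\|\nabla\psi(y)-y\|^2\le22/(dm)$ for every fixed $y$. Moreover, for every fixed $\zeta$:*

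*(i) with many centers, $\mathbf P\big(\|\nabla Q(\zeta)\|\le\frac1{200}\big)\le0.1$;*

*(ii) with one center, the minimizer $\zeta_*$ of $Q$ satisfies $\mathbf P\big(|\zeta-\zeta_*|\le\frac3{200}\big)\le0.1$.*

*Proof.* With many centers, a fixed ball of radius $t$ contains a center with probability at most $4t^d$. Hence
$$\mathbf E(1-\operatorname{dist}(y_1,\mathcal C))_+^2\le\int_0^12(1-t)\,4t^d\,dt\le\frac8{d^2}.$$
The bound $8/d^2$ is trivial with one center. Since $\mathbf E\langle u,e\rangle^4=3/(m(m+2))$, Lemma 1(ii) gives
$$\mathbf E\|\nabla\psi(y)-y\|^2\le\frac{16}{d^2R^2}+\frac{6R^2}{m^2}=\frac{22}{dm}.$$

(i) If $\|\zeta\|>1$, convexity and Lemma 1(i) give $\|\nabla Q(\zeta)\|\|\zeta\|\ge Q(\zeta)-Q(0)\ge\|\zeta\|^2/4$. The event is then empty.

Let $\|\zeta\|\le1$, and let $t_i$ be the distance from $\zeta$ to the $i$-th center. For $t\in[0,1]$ we have $\mathbf P(t_i\le t)=(t/2)^d$, and the density is at most $d2^{-d}$. Consider three events.

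- No $t_i$ is at most $1-\tau$. This has probability at most $\exp(-4(1-\tau)^d)<0.02$.
- Some $i\ne j$ satisfy $t_i\le1-\tau$ and $t_i\le t_j<t_i+\tau$. This has probability at most $(4\cdot2^d)^2\cdot2^{-d}\cdot\tau d2^{-d}=0.016$.
- Some center lies within $0.011$ of $-\zeta/(1-\theta)$. This has probability at most $0.044$.

Outside these events, Lemma 1(iii) applies to the nearest center. It gives $\|\nabla Q(\zeta)\|\ge0.011(1-\theta)/2>1/200$.

(ii) Lemma 1(iii) shows that $\nabla Q$ vanishes at $-(1-\theta)a$. So $\zeta_*$ is uniform on an interval of length $(1-\theta)/2$, and the probability is at most $0.06/(1-\theta)<0.1$. ∎

### 4.2 Unknown concavity modulus

We can now prove the main lower bound. Table 1 corresponds to $n=n_y$.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $\kappa=L/\mu\ge4$, $\epsilon,\sigma_y>0$, $p\in(0,\frac13]$ and $2\le n\le n_y$. Fix one of the noise models (BV), (G) and one of the criteria (M1), (M3). Consider the $L$-smooth instances in that model with $g=h=0$, exact primal gradients, and modulus at least $\mu/(1000n)$.*

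*This class contains a quadratic $f_0$ of modulus $\mu$, solved exactly by the origin, such that any method that is $p$-sound on the class and stops on $f_0$ within $T$ calls with probability at least $\frac12$ satisfies*
$$T\ge c\,n\min\{n_x,n\}\,\frac{\kappa^2\varsigma^2}{\epsilon^2}\log\frac1p\quad\text{for (M1)},\qquad T\ge c\,n\,\frac{\kappa\varsigma^2}{\epsilon^2}\log\frac1p\quad\text{for (M3)}.$$

*Proof.* **The instances.** For (M1), use many centers with $d=\min\{n_x,\lfloor n/2\rfloor\}$, and set $b=L/2$. For (M3), use one center and set $b=\sqrt{L\mu}\le L/2$. In both cases let $m=n-d$ and $\nu=200\epsilon/b$.

Let $x_1$ denote the first $d$ coordinates of $x$. Split $y=(y_1,y_2,y_3)$ into blocks of sizes $d$, $m$ and $n_y-n$. Define
$$f_0=b\langle x_1,y_1\rangle-\tfrac\mu2\|y\|^2,\qquad f_{\mathcal C,u}=b\langle x_1,y_1\rangle-\mu\nu^2\psi\big((y_1,y_2)/\nu\big)-\tfrac\mu2\|y_3\|^2.$$
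Both functions are $L$-smooth because $b+2\mu\le L$, and the second has modulus $\theta\mu$. Their primal partial gradients coincide.

With $\zeta(x)=bx_1/(\mu\nu)$, the primal function of $f_{\mathcal C,u}$ satisfies
$$\Phi(x)=\mu\nu^2Q(\zeta(x)),\qquad\|\nabla\Phi(x)\|=200\epsilon\,\|\nabla Q(\zeta(x))\|.\tag2$$
The difference $\Delta(y)\triangleq\nabla_yf_{\mathcal C,u}-\nabla_yf_0$ does not depend on $x$. By Lemma 2, for every fixed $y$,
$$\mathbf E\|\Delta(y)\|^2\le s_0^2\triangleq\frac{22\mu^2\nu^2}{dm}.\tag3$$

**A fixed output is usually wrong.** We claim that any fixed $x$ is $\epsilon$-stationary for $f_{\mathcal C,u}$ with probability at most $0.1$. For (M1) this follows from (2) and Lemma 2(i).

For (M3), stationarity of $x$ yields a proximal point $\hat x$ with $\|x-\hat x\|\le\epsilon/L$ and $\|\nabla\Phi(\hat x)\|\le\epsilon$. By (2) and the $\frac12$-strong convexity of $Q$,
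$$|\zeta(x)-\zeta_*|\le\frac{b\epsilon}{\mu\nu L}+\frac2{200}=\frac3{200}.$$
Lemma 2(ii) proves the claim.

**The oracles.** In model (G), the relative entropy between the answers of $f_0$ and $f_{\mathcal C,u}$ at one query is $\|\Delta\|^2/(2\varsigma^2)$.

In model (BV), give $f_0$ the exact oracle. For $f_{\mathcal C,u}$, return $\nabla_yf_0+\Delta/\gamma$ with probability
$$\gamma=\frac{\|\Delta\|^2+s_0^2}{\|\Delta\|^2+s_0^2+\sigma_y^2},$$
and return $\nabla_yf_0$ otherwise. This answer is unbiased, and its variance is $\|\Delta\|^2(1-\gamma)/\gamma\le\sigma_y^2$. The relative entropy of the exact answer with respect to it is at most $-\log(1-\gamma)$.

In both models, one call therefore contributes at most $(\|\Delta\|^2+s_0^2)/\varsigma^2$.

**Change of measure.** Consider the joint law of $(\mathcal C,u)$, the seed, and the transcript up to $T$ calls. Let $\mathbf P_0$ be this law when the method runs on $f_0$, and $\mathbf P_1$ the law when it runs on $f_{\mathcal C,u}$. Under $\mathbf P_0$, the queries and the output are independent of $(\mathcal C,u)$. The chain rule and (3) give
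$$\mathrm{KL}(\mathbf P_0\|\mathbf P_1)\le2Ts_0^2/\varsigma^2.$$

Let $A$ be the event that the method stops within $T$ calls with an output that is not $\epsilon$-stationary for $f_{\mathcal C,u}$. The claim gives $\mathbf P_0(A)\ge0.45$, and soundness gives $\mathbf P_1(A)\le p$. By data processing,
$$\frac{2Ts_0^2}{\varsigma^2}\ge0.45\log\frac{0.45}p+0.55\log\frac{0.55}{1-p}\ge\frac1{50}\log\frac1p.$$
The last inequality holds at $p=\frac13$. It extends to smaller $p$ because the middle expression has derivative at least $0.175$ with respect to $\log(1/p)$.

For (M1), $\mu\nu=400\epsilon/\kappa$ and $dm\ge n\min\{n_x,n\}/6$. For (M3), $\mu\nu=200\epsilon/\sqrt\kappa$ and $dm\ge n/2$. Substituting into the definition of $s_0$ completes the proof. ∎

**Remark 1.** SGDA-B takes as input bounds on the initial primal gap and on the initial dual distance. All instances above satisfy $F\ge0$ and $F(0)\le\mu\nu^2/4\le10^4\epsilon^2/L$. Since $\psi(0)-\min\psi\le\frac14$, strong convexity also gives $\|y_*(0)\|^2\le500n\nu^2$. Any fixed positive values of these inputs are therefore valid for the whole family once $\epsilon$ is small, and supplying them does not affect the theorem.

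**Remark 2.** A compact dual domain does not remove the bound for (M1). Let $h$ be the indicator of a ball about the origin of radius at least $(2+R)\nu$. For $\|\zeta\|\le1$, the maximizer found in Lemma 1(iii) is a convex combination of $c_a$ and $(\zeta,0)$, so it remains feasible. The constrained version of $Q$ is at most $\frac14$ at zero and at least $\frac12$ on the unit sphere. Its gradient thus has norm at least $\frac14$ outside the unit ball, and Lemma 2(i) still holds.

### 4.3 Unknown Lipschitz constant

SGDA-B also dispenses with $L$. For (M1), this is impossible at any cost.

**Theorem 4.** *Let $n_x=n_y=1$, $g=h=0$ and $\mu,\varsigma,\epsilon>0$. Suppose primal gradients are exact and the dual noise is $N(0,\varsigma^2)$. If a method is $p$-sound in (M1) on all smooth $\mu$-strongly concave instances, whatever their Lipschitz constant, then it stops on $f_0(x,y)=-\mu y^2$ with probability at most $p$.*

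*Proof.* Fix a $C^\infty$ function $\chi$ that equals $1$ near zero and vanishes outside $[-1,1]$. For $t\in(0,1)$ let $a=\mu t^2/\|\chi''\|_\infty$. Draw $s$ uniformly from $[0,\sqrt t]$ and $\varphi$ uniformly from $[0,2\pi]$, and define
$$f(x,y)=-\mu(y-s)^2+a\,\chi\Big(\frac{y-s}t\Big)\sin\Big(\frac x{at}+\varphi\Big).$$
This function has bounded second derivatives, $\partial_y^2f\le-\mu$, and $y_*(x)=s$. Hence $\Phi'(x)=t^{-1}\cos(x/(at)+\varphi)$. A fixed $x$ is therefore $\epsilon$-stationary with probability at most $\epsilon t$.

Run the method on $f_0$ for at most $T$ calls. This run is independent of $(s,\varphi)$, so it queries the strip $|y-s|\le t$ with probability at most $2T\sqrt t$. Outside the strip, the two oracles differ only by a shift of at most $2\mu\sqrt t$ in the dual mean. There, each pair of answers can be coupled to agree except with probability $2\mu\sqrt t/\varsigma$.

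Soundness on $f$ now gives
$$\mathbf P(\text{stop on }f_0\text{ within }T\text{ calls})\le p+\epsilon t+2T\sqrt t\,(1+\mu/\varsigma).$$
Let $t\to0$ and then $T\to\infty$. ∎

## 5 Guarantees for the Backtracking Test

### 5.1 Analysis of one trial

For $z=(x',y')$ write $|z|^2\triangleq\|x'\|^2+\|y'\|^2/n_y$, omitting $x'$ in case (M1). By Assumption 2 and the Cauchy–Schwarz inequality, the error $\xi$ of a batch of size $M$ satisfies
$$\mathbf E\|\xi\|^2\le V/M,\qquad\mathbf E\langle\xi,z\rangle^2\le V|z|^2/M.\tag4$$
Since $\eta\beta\le1/24$ and $q^K\ge2$, the parameters satisfy
$$\frac{\eta V}{M_k}\le\beta\rho^2q^{k/2},\qquad\eta\beta\sum_{k\ge0}q^{-k/2}=q+\sqrt q\le2.1,\qquad\omega_k\le2\eta\beta q^{-k-1},\qquad\sum_k\omega_kq^{k/2}\le4.\tag5$$
Define $\Gamma(z,w)\triangleq\langle\mathcal M(z),z-w\rangle+r(z)-r(w)$. We start with the usual extragradient inequality.

**Lemma 5.** *For every $w\in\operatorname{dom}r$, the output of $\mathrm{Step}(z,v,M)$ satisfies*
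$$2\eta\big[\Gamma(\bar z,w)+\langle\bar\xi-v,\bar z-w\rangle\big]\le\|z-w\|^2-\|z^+-w\|^2-\tfrac12\|\bar z-z\|^2+\mathcal E,$$
*where $\mathcal E=2\eta^2\|\bar\xi-\xi\|^2$ has mean at most $4\eta^2V/M$.*

*Proof.* Put $a=\mathcal M(z)+\xi-v$ and $\bar a=\mathcal M(\bar z)+\bar\xi-v$. Optimality of the two proximal steps gives
$$\begin{aligned}
2\eta[\langle\bar a,z^+-w\rangle+r(z^+)-r(w)]&\le\|z-w\|^2-\|z^+-w\|^2-\|z^+-z\|^2,\\
2\eta[\langle a,\bar z-z^+\rangle+r(\bar z)-r(z^+)]&\le\|z-z^+\|^2-\|\bar z-z^+\|^2-\|\bar z-z\|^2.
\end{aligned}$$
Add these to $2\eta\langle\bar a-a,\bar z-z^+\rangle\le\eta^2\|\bar a-a\|^2+\|\bar z-z^+\|^2$. The $3L$-Lipschitz property gives $\eta^2\|\bar a-a\|^2\le\frac12\|\bar z-z\|^2+\mathcal E$, which proves the inequality. The errors $\xi$ and $\bar\xi$ are uncorrelated, so (4) bounds the mean of $\mathcal E$. ∎

Next we show that the iterates stay close to $z^0$ when the guess $\tilde\mu$ is valid.

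**Lemma 6.** *Suppose $\tilde\mu\le\mu$. In each part, let $w$ solve $0\in\mathcal M(w)+\partial r(w)$ for the operator in use.*

*(i) If line 1 starts within squared distance $2\delta+\tilde\kappa^2\epsilon^2/L^2$ of $w$, then $\mathbf P(\|z^0-w\|>32\rho)\le0.01$.*

*(ii) Conditionally on lines 1 and 2, if $U\triangleq\|z^0-w\|+\|v_y\|/\beta\le1300\rho$, then $\mathbf P(S>B^2\rho^2)\le0.01$.*

*Proof.* The operator is $4\beta$-strongly monotone, so $\Gamma(\bar z,w)\ge4\beta\|\bar z-w\|^2$. Consider a step whose force satisfies $\|v\|\le\beta(\|z-w\|+U')$ for some $U'\ge0$. Then
$$\begin{aligned}
2\eta\langle v,\bar z-w\rangle&\le\eta\beta\big(\|z-w\|^2+U'^2+2\|\bar z-w\|^2\big),\\
2\eta\beta\|z-w\|^2&\le4\eta\beta\|\bar z-w\|^2+\tfrac12\|\bar z-z\|^2.
\end{aligned}$$
Inserting these into Lemma 5 and taking the conditional expectation gives
$$\mathbf E\|z^+-w\|^2+2\eta\beta\,\mathbf E\|\bar z-w\|^2\le(1-\eta\beta)\|z-w\|^2+\eta\beta U'^2+4\eta^2V/M.\tag6$$

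(i) Take $U'=0$ and use $1-\eta\beta\le1/q$. By (5) and the choice of $K_0$,
$$\mathbf E\|z^0-w\|^2\le\rho^2+4\eta\beta\rho^2\sum_{j\ge0}q^{-j/2}\le10\rho^2.$$
Markov's inequality gives the claim.

(ii) The force in line 3 allows $U'=U$. Write $A_k=\mathbf E\|z^k-w\|^2$. Induction in (6) gives $A_k\le U^2+4\rho^2q^{k/2}$.

Because the weights decrease, $\sum_k\omega_k(A_k-A_{k+1})\le\omega_0A_0\le2\eta\beta U^2$. Summing (6) with weights $\omega_k$ therefore yields
$$\sum_k\omega_k\mathbf E\|\bar z^k-w\|^2\le\tfrac32U^2+8\rho^2.$$
Using $\|z-z^0\|^2\le2\|z-w\|^2+2U^2$, we obtain $\mathbf ES\le9U^2+24\rho^2\le B^2\rho^2/100$. Markov's inequality finishes the proof. ∎

The next lemma is the source of soundness. It requires no relation between $\tilde\mu$ and $\mu$.

**Lemma 7.** *Fix $w\in\operatorname{dom}r$. Condition on lines 1 and 2, and suppose $\|v_y\|\le1000\beta\rho$. With probability at least $0.97$, either $S>B^2\rho^2$ or*
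$$\sum_k\omega_k\Gamma(\bar z^k,w)+\langle v_y,w-z^0\rangle\le16\beta\rho\,|w-z^0|+2B^2\beta\rho^2.\tag7$$

*Proof.* Let $D_k=\|z^0-w\|^2-\|z^k-w\|^2$ and $a_k=\bar z^k-z^0$. Expanding the squares gives
$$-2\langle z^k-z^0,\bar z^k-w\rangle=D_k+\|\bar z^k-z^k\|^2-\|a_k\|^2.$$
Lemma 5, applied with the force of line 3, then gives
$$\Gamma(\bar z^k,w)+\langle v_y,w-z^0\rangle\le\frac{D_{k+1}-qD_k}{2\eta}+\|v_y\|\|a_k\|+\frac\beta2\|a_k\|^2+\frac{\mathcal E_k}{2\eta}+\langle\bar\xi^k,w-z^0\rangle-\langle\bar\xi^k,a_k\rangle.$$
We sum with weights $\omega_k$ and bound the terms on the event $S\le B^2\rho^2$.

The first term telescopes, since $D_0=0$. Using $D_K\le2\|z^K-z^0\|\|w-z^0\|$ and the choice of $K$, its weighted sum is
$$\frac{\beta q^{-K}D_K}{2(1-q^{-K})}\le2B\beta\rho\,q^{-K/2}\|w-z^0\|\le\beta\rho\,|w-z^0|.$$
The next two terms contribute at most $(1000B+B^2/2)\beta\rho^2$.

For the three random terms, note that $\omega_kV/M_k\le2\beta^2\rho^2$ by (5). Each of the following bounds fails with probability at most $0.01$.

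- The sum $\sum_k\omega_k\mathcal E_k/(2\eta)$ has mean at most $8\beta\rho^2$, so it is at most $800\beta\rho^2$.
- By (4), the martingale sum $\sum_k\omega_k\langle\bar\xi^k,w-z^0\rangle$ has variance at most $2\beta^2\rho^2|w-z^0|^2$. So it is at most $15\beta\rho|w-z^0|$.
- Let $I_k$ indicate that $\sum_{j\le k}\omega_j\|a_j\|^2\le B^2\rho^2$. This is determined before $\bar\xi^k$ is drawn. The martingale sum $\sum_k\omega_kI_k\langle\bar\xi^k,a_k\rangle$ has variance at most $2B^2\beta^2\rho^4$, so its absolute value is at most $15B\beta\rho^2$.

When $S\le B^2\rho^2$, every $I_k$ equals one. Adding the bounds gives (7). ∎

### 5.2 Stopping guarantees

**Theorem 8.** *Suppose Assumptions 1 and 2 hold, and let $p\in(0,\frac13]$. For either criterion, the test has the following properties.*

*(i) For any $\tilde\mu\in(0,L]$ and $\delta\ge0$, a point $x$ that is not $\epsilon$-stationary is accepted with probability at most $p$.*

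*(ii) If $\tilde\mu\le\mu$, $\|y-y_*(x)\|^2\le\delta$, and $x$ is $\epsilon/2$-stationary, then $x$ is accepted with probability at least $1-p$.*

*(iii) The test makes $\mathcal O\big(W(\tilde\kappa)\log(1/p)\big)$ oracle calls, where*
$$W(\tilde\kappa)\triangleq\tilde\kappa\log\Big(1+n_y+\tilde\kappa+\frac{L^2\delta}{\epsilon^2}\Big)+\frac{\sigma_x^2+n_y\varsigma^2}{\epsilon^2}\cdot\begin{cases}\underline n\,\tilde\kappa^2&\text{for (M1)},\\ \tilde\kappa&\text{for (M3)}.\end{cases}$$

*Proof.* By (5), lines 1 and 3 use $\mathcal O(K_0+K+V/(\beta\rho)^2)$ calls. Together with line 5, this gives (iii).

We show that one trial passes with probability at most $0.66$ under (i), and at least $0.94$ under (ii). Hoeffding's inequality then proves both claims, since $2\cdot0.14^2\cdot26>1$.

By Markov's inequality, each of the bounds
$$\|v_y\|\le1000\beta\rho,\qquad L\|v_x\|\le1000\beta\rho,\qquad\|\hat s-\nabla_xf(x,y^0)\|\le\epsilon/8\tag8$$
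fails with probability at most $0.01$. We also use that a centered Gaussian is at least a quarter of its standard deviation with probability at least $0.4$.

**(M1), part (i).** Condition on $y^0$. Let $w=y_*(x)$ and $E=\nabla\Phi(x)-\nabla_xf(x,y^0)$. For the operator used in line 3, concavity gives
$$\Gamma(z,w)\ge f(x+v_x,w)-f(x+v_x,z)+h(z)-h(w).$$
Expand both values of $f$ around $x$ using smoothness, and use the optimality of $w$ at $x$. This yields
$$\Gamma(z,w)\ge\langle E,v_x\rangle-L\|v_x\|\|z-y^0\|-L\|v_x\|^2.\tag9$$

The variable $\langle E,v_x\rangle+\langle v_y,w-y^0\rangle$ is a centered Gaussian with standard deviation $100\beta\rho\,\Xi$, where
$$\Xi^2=\frac{\|E\|^2}{L^2n_x}+\frac{\|w-y^0\|^2}{n_y}.$$
With probability at least $0.4-0.03-0.03=0.34$, this variable is at least $25\beta\rho\,\Xi$, the bounds (8) hold, and the conclusion of Lemma 7 holds.

Suppose the trial also passes. Then (7) and (9) give
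$$25\beta\rho\,\Xi\le16\beta\rho\,\Xi+3B^2\beta\rho^2,$$
so $\Xi\le B^2\rho/3$. Since $\|E\|\le L\|w-y^0\|$, we have $\|E\|\le L\sqrt{\underline n}\,\Xi\le\epsilon/8$. The map $\mathcal G(x;\cdot)$ is nonexpansive, so
$$\|\mathcal G(x;\nabla\Phi(x))\|\le\tfrac{3\epsilon}4+\tfrac\epsilon8+\tfrac\epsilon8=\epsilon.$$
This contradicts the hypothesis of (i). The trial therefore fails with probability at least $0.34$.

**(M1), part (ii).** By Lemma 6(i), with probability at least $0.96$ we have both (8) and $\|y^0-y_*(x)\|\le32\rho$. Then $\|E\|\le32L\rho\le\epsilon/8$, and hence $\|\hat G\|\le3\epsilon/4$.

On the same event, $\|y_*(x+v_x)-y_*(x)\|\le\kappa\|v_x\|\le250\rho$. Thus $U\le1282\rho$ in Lemma 6(ii), and the trial passes with probability at least $0.95$.

**(M3).** Let $\hat x=\mathbf{prox}_{F/(2L)}(x)$, so that $\nabla F_\lambda(x)=2L(x-\hat x)$. The point $w=(\hat x,y_*(\hat x))$ solves $0\in\mathcal M(w)+\partial r(w)$. Put
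$$t=\|\bar x-\hat x\|,\qquad e=y_*(\hat x)-y^0,\qquad Z=\frac{16\beta\rho\|e\|}{\sqrt{n_y}}-\langle v_y,e\rangle.$$
The proximal subproblem is $L$-strongly convex in the primal variable and concave in the dual variable. Together with Jensen's inequality, this gives $\sum_k\omega_k\Gamma(\bar z^k,w)\ge Lt^2$.

Suppose $S\le B^2\rho^2$, inequality (7) holds, and $Z\le B^2\beta\rho^2$. The first condition gives $|w-z^0|\le t+B\rho+\|e\|/\sqrt{n_y}$. Therefore
$$Lt^2\le16\beta\rho t+4B^2\beta\rho^2\le\tfrac L2t^2+\tfrac92B^2\beta\rho^2,$$
and so
$$\|\hat G-\nabla F_\lambda(x)\|=2Lt\le6B\rho\sqrt{L\beta}=\epsilon/4.\tag{10}$$

For (i), we have $Z\le0$ with probability at least $0.4$. Hence, with probability at least $0.4-0.01-0.03=0.36$, passing would imply (10) and thus $\|\nabla F_\lambda(x)\|\le\epsilon$. The trial must fail on this event.

For (ii), we have $\|x-\hat x\|\le\epsilon/(4L)$. Since $y_*$ is $\tilde\kappa$-Lipschitz, the hypothesis of Lemma 6(i) holds. By Lemmas 6 and 7, with probability at least $0.94$ we have $\|z^0-w\|\le32\rho$, $\|v_y\|\le1000\beta\rho$, $S\le B^2\rho^2$ and (7). On this event $Z\le1016\cdot32\,\beta\rho^2\le B^2\beta\rho^2$. So (10) holds and the trial passes. ∎

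**Remark 3.** Run the test at the origin with $\tilde\mu=\mu$, and stop only if it accepts. This is a $p$-sound method, so Theorem 3 applies to it. The same is true of any test with properties (i) and (ii). The $\epsilon^{-2}$ term in Theorem 8 is therefore optimal up to a constant under the conditions of Table 1. With exact gradients this term vanishes, and the dimension enters only through a logarithm.

Finally, we combine the test with a backtracking loop of the kind used in SGDA-B.

**Corollary 9.** *Under the premise of Theorem 8, let $\mathcal A(\tilde\mu)$ be a routine that returns a point $(x,y)\in\operatorname{dom}g\times\operatorname{dom}h$ within $C(\tilde\mu)$ calls. Suppose that whenever $\tilde\mu\le\mu$, with probability at least $1-p$, its output $x$ is $\epsilon/2$-stationary and $\|y-y_*(x)\|^2\le\delta$.*

*For $\ell=0,1,\dots$, set $\tilde\mu=2^{-\ell}L$, run $\mathcal A(\tilde\mu)$, and test its output with error probability $p_\ell=p/(2(\ell+1)^2)$. Stop at the first acceptance. This method does not use $\mu$, is $p$-sound, and stops almost surely. With probability at least $1-2p$, it makes at most*
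$$\sum_{\ell=0}^{\lceil\log_2\kappa\rceil}C(2^{-\ell}L)+\mathcal O\Big(W(\kappa)\log\frac{\log(4\kappa)}p\Big)$$
*oracle calls.*

*Proof.* Soundness follows from Theorem 8(i) and $\sum_\ell p_\ell\le p$. Any level $\ell\ge\lceil\log_2\kappa\rceil$ that is reached ends in acceptance with conditional probability at least $1-p-p_\ell\ge\max\{\frac12,1-2p\}$. This proves almost sure termination, and termination by level $\lceil\log_2\kappa\rceil$ with the stated probability. Up to that level $\tilde\kappa\le2\kappa$, and the bounds in Theorem 8(iii) sum geometrically. ∎

## 6 Conclusion

The choice of (M2) in SGDA-B is essential to its guarantee. A method that certifies the primal gradient from noisy data must be given a smoothness bound. If it is not also given $\mu$, it pays a factor $n_y\min\{n_x,n_y\}$ under bounded variance, and $\min\{n_x,n_y\}$ under isotropic Gaussian noise. A randomly forced extragradient run attains these factors.

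The factors multiply the $\epsilon^{-2}$ cost of the final check, and leave the cost of finding a candidate unchanged. We leave open whether the $\log\log\kappa$ term in Corollary 9 is necessary.
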